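# Trading Examples for Parallel Time in Learning Sparse Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunction of $s$ out of $n$ boolean variables can be learned in constant parallel time from $O(n)$ examples, and in polylog time from a number of examples polynomial in $s$ and $\log n$. We study the tradeoff between these two extremes on a priority CRCW PRAM with polynomially many processors. Examples are bit vectors, and the running time includes the classification of one new point. Write $n=s^\Lambda$. Our main result is that the time needed to reach error $1/3$ from $s^\sigma$ examples is $\Theta(\log\Lambda/\log\sigma)$, provided that $s\ge 2^{C(\log\log n)^2}$ and $\max\{C,\log^2\Lambda\}\le\sigma\le\Lambda$ for a suitable constant $C$. The lower bound uses no complexity assumption and holds for every representation of the hypothesis. We also show that learning from $\mathrm{poly}(s,\log n)$ examples takes $\Omega(\log\log n/\log\log\log n)$ time for some $s$. For each constant $T$ there is a polylogarithmic $s$ for which time $T$ requires more than $2^{(\log n)^{1/(T+1)}}$ examples. The upper bound comes from a non-greedy covering method that repeatedly conditions on random tuples of sample points.

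## 1. Introduction

Learning from examples often involves a large number of attributes, of which only a few affect the target concept. We would like the sample size to be governed by the few relevant attributes, and we would like to process the sample quickly.

For example, suppose that the target is the disjunction of $s$ unknown variables among $x_1,\ldots,x_n$. The elimination method of Valiant [1984] discards each variable that is 1 in some negative example and keeps the rest. Vitter and Lin [1992] observed that this takes constant time on a CRCW PRAM. Its sample size, however, is linear in $n$. Haussler [1988] reduced the sample size to a polynomial in $s$ and $\log n$ by covering the positive examples greedily with few variables, and Littlestone [1988] obtained a similar guarantee on-line.

Vitter and Lin asked which learning problems force the sample to be processed sequentially, and they singled out greedy covering. For unions of rectangles they avoided it by using pairs of random sample points, at the price of a polynomial loss in $s$. Berger, Rompel, and Shor [1989] then gave a polylog-time algorithm for general set cover. Neither result says whether the speed of elimination and the sample size of covering can be had together. The negative results of Vitter and Lin concern particular representations of the hypothesis, and they do not address sample size.

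In this paper we show that the two cannot be had together, whatever the hypothesis, and we determine the tradeoff over a wide range of parameters. In that range, the sample size needed for time $T$ has the form
$$s^{(\log n/\log s)^{\Theta(1/T)}}.$$
In particular, a polynomial loss in $s$ is not enough to reach constant time.

The closest earlier results are tradeoffs between sample size and sequential time. They rest on cryptographic or complexity assumptions [Decatur, Goldreich, and Ron 1999], [Servedio 2000], [Daniely, Linial, and Shalev-Shwartz 2013], [Blanc, Koch, Strassle, and Tan 2025]. Lower bounds for parallel boosting are unconditional, but they count rounds of calls to an oracle [Karbasi and Larsen 2023], [Lyu, Wu, and Yang 2024]. Our lower bound is unconditional, and the algorithm may read the sample as it pleases. We know of no earlier superpolynomial gap of this kind for disjunctions.

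The model and the main theorem appear in the next section. In Section 3 we give the learning algorithm. In Section 4 we prove the lower bound by means of a switching lemma for restrictions that are correlated along both the rows and the columns of the sample. In Section 5 we combine the bounds and apply them to Occam algorithms. Open questions are discussed in Section 6.

## 2. The Parallel Prediction Model

We let $D_{n,s}$ denote the class of disjunctions of at most $s$ of the variables $x_1,\ldots,x_n$, over the domain $\{0,1\}^n$. Logarithms are to base 2 unless indicated otherwise.

**Definition 2.1.** A *predictor* with sample size $m$ receives $m$ labeled points and one unlabeled test point, and it outputs a label. It has *error at most $\eta$* on $D_{n,s}$ if the following holds for every target in $D_{n,s}$ and every distribution on $\{0,1\}^n$: when all $m+1$ points are drawn independently and the sample is labeled by the target, the output is wrong with probability at most $\eta$.

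Suppose a learning algorithm runs in time $T_1$ and, with probability $1-\delta$, produces a hypothesis of error at most $\epsilon$ that can be evaluated in time $T_2$. It then gives a predictor with time $T_1+T_2$ and error at most $\epsilon+\delta$. Any representation-independent bound has to charge for evaluation, since otherwise the sample itself could serve as the hypothesis.

Our algorithm runs on the usual randomized priority CRCW PRAM with words of logarithmic length. A processor can draw a uniform integer from a range of polynomial size in one step. Numerical parameters that do not depend on the sample are supplied in advance. Our lower bound holds for the following stronger machine, which is essentially that of Beame and Håstad [1989].

**Definition 2.2.** An *ideal PRAM* has $P$ processors and unboundedly many memory cells, each of unbounded capacity. In one step each processor reads a cell determined by its state, changes its state as an arbitrary function of what it knows, and may write to one cell. The lowest-numbered processor wins a write conflict. Initially each cell depends on at most $\lceil\log P\rceil$ bits of the input, and the processors' states depend on none. The output is the final content of a fixed cell. A randomized machine is a distribution over deterministic ones.

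Points are presented as $n$-bit vectors, and running times are positive integers. The main theorem holds for both machines.

**Theorem 2.1.** *For each fixed $\beta\ge3$ there is a constant $C$ with the following property. Let $n\ge C$, $s\ge2^{C(\log\log n)^2}$, and $\Lambda=\log n/\log s$, and let*
$$\max\{C,\log^2\Lambda\}\le\sigma\le\Lambda .$$
*Among predictors for $D_{n,s}$ with error at most $1/3$, sample size at most $s^\sigma$, and at most $n^\beta$ processors, the least running time is $\Theta(\log\Lambda/\log\sigma)$.*

The restriction $\sigma\le\Lambda$ says that the sample size is at most $n$. With $O(n)$ examples, elimination already works in constant time. We prove Theorem 2.1 in Section 5.

## 3. Covering by Random Tuples

In this section we give the upper bound. The algorithm maintains a distribution on the variables. In each round it draws a random tuple of sample points and then draws a variable that equals 1 on the whole tuple. The tuples get shorter from round to round, and no sample point is ever removed.

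The use of random tuples is suggested by the rectangle algorithm of [Vitter and Lin 1992], and it resembles dependent random choice [Fox and Sudakov 2011]. The analysis of one round uses the chain rule for logarithmic loss, familiar from Bayesian prediction [Haussler, Kearns, and Schapire 1994].

**Theorem 3.1.** *Let $n\ge4$, $s\ge1$, and $0<\epsilon<1$, and let $k$ be an integer with $1\le k\le\log\log n$. Put*
$$Z=\lceil40s/\epsilon\rceil,\qquad R=\left\lceil(\log n/\log Z)^{1/k}\right\rceil,\qquad m=\left\lceil Z^{2kR+3}\log n\right\rceil .$$
*There is an algorithm that, given $m$ examples of a target in $D_{n,s}$ drawn from any distribution, returns with probability at least $4/5$ a disjunction of error at most $\epsilon$. It runs in $O(k)$ time with $O(mn+n^2\log^4n)$ processors.*

We identify the sample points with their indices $1,\ldots,m$. A variable is *admissible* if it is 0 on all negative sample points. An admissible variable *covers* a tuple of sample points if it is 1 on each of them. The algorithm uses lists whose entries are admissible variables or blanks. A blank covers no tuple. We set
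$$L_j=R^{k-j},\qquad N=n\lceil8\ln(20nk)\rceil,\qquad u=Z^{2kR+2}.$$

**Algorithm** *Tuples*

1. Form a list $\mathcal L_0$ of length $n$ in which each admissible variable appears once and all other entries are blank.
2. For $j=1,\ldots,k$, perform $N$ independent copies of the following trial in parallel.
   - Choose $a$ uniformly from $\{0,\ldots,R-1\}$.
   - Choose a tuple $Q$ of $aL_j$ independent uniform sample points.
   - Choose $2N$ independent uniform entries of $\mathcal L_{j-1}$. Return the first one that covers $Q$, or a blank if there is none.

   Let $\mathcal L_j$ consist of the $N$ results together with $N/n$ copies of $\mathcal L_0$.
3. Choose $u$ independent uniform entries of $\mathcal L_k$, and return the disjunction of those that are not blank.

Let $\nu_j(f)$ be the fraction of the entries of $\mathcal L_j$ that equal the variable $f$, and let $\nu_j[Q]$ be the fraction that cover $Q$. We put $\nu_j(f\mid Q)=\nu_j(f)/\nu_j[Q]$ if $f$ covers $Q$, and $\nu_j(f\mid Q)=0$ otherwise. Note that $\nu_j(f)\ge1/(2n)$ for every admissible $f$. The proof of Theorem 3.1 rests on two lemmas.

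**Lemma 3.1.** *With probability at least $19/20$, for all $1\le j\le k$ and all admissible $f$ we have*
$$\nu_j(f)\ \ge\ \frac1{8R}\sum_{a=0}^{R-1}\ \mathop{E}_{Q\in\{1,\ldots,m\}^{aL_j}}\nu_{j-1}(f\mid Q).\tag{1}$$

*Proof.* Fix $\mathcal L_{j-1}$, which has length at most $2N$. If one of its entries covers $Q$, then the trial finds such an entry with probability at least $1-1/e>1/2$. When it does, the result has distribution $\nu_{j-1}(\cdot\mid Q)$. Hence the probability $\tau$ that a trial returns $f$ is at least four times the right-hand side of (1).

It now suffices that $\mathcal L_j$, which has length $2N$, contain at least $N\tau/2$ copies of $f$. If $\tau<1/n$, the copies of $\mathcal L_0$ supply them. Otherwise, by the Chernoff bound, the trials supply them except with probability $e^{-N\tau/8}\le1/(20nk)$. A union bound over $f$ and $j$ finishes the proof. ∎

**Lemma 3.2.** *Suppose that (1) holds for all $j$ and $f$. Let $S$ be a set of at least $m/Z$ sample points, all covered by one admissible variable. Then some $i\in S$ has $\nu_k[i]\ge Z^{-(2kR+1)}$.*

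*Proof.* Define
$$h_j(L)=\mathop{E}_{Q\in S^L}\bigl(-\log\nu_j[Q]\bigr).$$
These numbers are nonnegative, and they are finite because one admissible variable covers all of $S$. For the same reason, $h_0(L_0)\le\log n\le L_0\log Z$.

Fix $j\ge1$ and write $L=L_j$, so that $L_{j-1}=RL$. The $R$ differences $h_{j-1}((a+1)L)-h_{j-1}(aL)$, for $0\le a<R$, sum to at most $h_{j-1}(RL)$. Choose $a$ for which the difference is at most $h_{j-1}(RL)/R$.

A uniform tuple of $aL$ sample points lies in $S^{aL}$ with probability at least $Z^{-aL}$. For $Q'\in S^L$, we sum (1) over the variables that cover $Q'$ and obtain
$$\nu_j[Q']\ \ge\ \frac{Z^{-aL}}{8R}\ \mathop{E}_{Q\in S^{aL}}\frac{\nu_{j-1}[QQ']}{\nu_{j-1}[Q]},$$
where $QQ'$ denotes concatenation. We take negative logarithms, apply Jensen's inequality, and average over $Q'$. This gives
$$h_j(L)\le\log(8R)+aL\log Z+h_{j-1}(RL)/R .$$
Since $8R\le Z^R$ and $a<R$, division by $L$ yields
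$$\frac{h_j(L_j)}{L_j}\le2R\log Z+\frac{h_{j-1}(L_{j-1})}{L_{j-1}} .$$
As $L_k=1$, we conclude that $h_k(1)\le(2kR+1)\log Z$. Some point of $S$ does at least as well as this average. ∎

*Proof of Theorem 3.1.* Suppose that (1) holds. Call a positive sample point $i$ *light* if $\nu_k[i]<Z^{-(2kR+1)}$. Each variable of the target is admissible, so by Lemma 3.2 it covers fewer than $m/Z$ light points. There are thus at most $sm/Z$ light points in all.

Step 3 misses any other positive point with probability at most $e^{-Z}\le1/Z$, and it never covers a negative point. The expected fraction of misclassified sample points is therefore at most $(s+1)/Z\le\epsilon/20$. By Markov's inequality, this fraction exceeds $\epsilon/2$ with probability at most $1/10$.

There are at most $(n+1)^u$ possible hypotheses. By the Chernoff bound, the probability that one of them has true error above $\epsilon$ and sample error at most $\epsilon/2$ is at most
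$$(n+1)^ue^{-\epsilon m/8}\le(n+1)^ue^{-5u\log n}\le1/20 .$$
The total failure probability is at most $1/20+1/10+1/20=1/5$.

Steps 1 and 3 take constant time with $O(mn)$ processors. In Step 2 we assign $L_0$ processors to each of the $2N^2$ chosen entries, and they test in constant time whether the entry covers its tuple. One priority write per trial selects the first entry that does. Finally, $N=O(n\log n)$ and $L_0=R^k\le2^k\log n\le\log^2n$. ∎

The same algorithm learns $s$-fold unions from any family of $n$ concepts that can be evaluated in constant parallel time, with one variable for each concept. Negated variables and $s$-term DNF formulas of bounded width are handled in this way.

## 4. Negative Results

In this section we show that a fast predictor with too few examples can hardly beat a coin toss.

**Theorem 4.1.** *Let $T\ge1$, $\sigma\ge1$, $0<\delta<1/2$, $P\ge n$, and $t=\lceil\log P\rceil$. Suppose that*
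$$s\ge\left(2^{22}\,T\,t^4/\delta\right)^{4T}\qquad\text{and}\qquad\frac{\log n}{\log s}\ge(33T\sigma)^{T+1}.$$
*Consider any randomized predictor with sample size $m\le s^\sigma$ that runs for $T$ steps on an ideal PRAM with $P$ processors. There are a target in $D_{n,s}$ and a distribution on which it errs with probability at least $1/2-\delta$.*

The hard distribution hides the target inside a chain $A_0\supseteq A_1\supseteq\cdots\supseteq A_T$ of random sets of variables. Negative examples are sparse random noise, and most positive examples differ from noise only on the target. For each $j$, a small fraction of the positive examples are unusually dense on all of $A_{j-1}$. These examples conceal $A_j$ for one step.

Layered instances of this general kind occur in lower bounds for distributed covering [Kuhn, Moscibroda, and Wattenhofer 2016] and for adaptive queries [Balkanski and Singer 2018]. To handle a PRAM we follow Beame and Håstad [1989] and apply one random restriction per step. Restrictions with correlated values have been used for clique problems [Beame 1994], [Chen and Flum 2016]. We need a different family, which we now define.

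**Definition 4.1.** Let $E$ be a set of boolean variables that occupy distinct positions $(i,f)$ of a finite matrix. Draw the following bits independently.

- For each row $i$, draw $c_i$, which is 1 with probability $q$.
- For each column $f$, draw $a_f$, which is 1 with probability $\pi$.
- For each $e\in E$, draw $z_e$, $r_e$, and $g_e$, which are 1 with probabilities $p$, $1/(4t)$, and $b$, respectively.

The *row-column restriction* $\rho$ leaves $e=(i,f)$ free if $c_i=0$ and $a_f=z_e=1$. Otherwise it fixes $e$ to the value $g_e\vee(c_i\wedge r_e)$. The columns with $a_f=1$ are said to *survive*.

Given a finite ordered list of terms (conjunctions of literals), its *selector* is the function that returns the index of the first satisfied term, or reports that there is none. The following switching lemma, in the tradition of [Håstad 1986], is proved at the end of the section.

**Lemma 4.1.** *Let $t$ be a positive integer, let $\ell,N\ge1$ be real, and let $0<q,b\le1/2$. Suppose that*
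$$0<p\le\frac q{2^{19}t^4N^{1/\ell}}\qquad\text{and}\qquad0<\pi\le\left(\frac b{1024t}\right)^\ell .$$
*Fix a list of terms with at most $2t$ literals each. The probability that at most $N$ columns survive and that the selector, restricted by $\rho$, has no decision tree of depth at most $t$ is at most $64^{-t}$.*

*Proof of Theorem 4.1.* We set
$$M=s^\sigma,\quad\lambda=s^{1/(4T)},\quad\Gamma=33T\sigma,\quad q=\frac\delta{8T},\quad p=\lambda^{-2},\quad b=M^{-3}.$$
By assumption, $M\ge s\ge\sqrt s\ge\lambda\ge2^{22}Tt^4/\delta$, and $m\le M\le n\le P$. Let $n_0=n$, and for $1\le j\le T$ let
$$n_j=M^{2\Gamma^{T-j}},\qquad\pi_j=\frac{n_j}{n_{j-1}},\qquad N_j=2n_j,\qquad\ell_j=\frac{2\log n_j}{\log\lambda}.$$

These values satisfy the hypotheses of Lemma 4.1. The condition on $p$ holds because $N_j^{1/\ell_j}\le\lambda$ and $\lambda\ge2^{19}t^4/q$. For the condition on $\pi_j$, note that $n_{j-1}\ge n_j^\Gamma$; when $j=1$ this follows from $\log n/\log s\ge\Gamma^{T+1}\ge2\sigma\Gamma^T$. Hence
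$$\pi_j\le n_j^{-32T\sigma}=M^{-4\ell_j}\le\bigl(b/(1024t)\bigr)^{\ell_j}.$$

*The distribution.* Start with a matrix of free variables that has rows $0,\ldots,m$ and columns $A_0=\{1,\ldots,n\}$. In stage $j$, for $1\le j\le T$, apply a fresh row-column restriction with $\pi=\pi_j$ to the remaining free variables, using the column set $A_{j-1}$. Let $A_j$ be the set of surviving columns. After stage $T$, fill the variables that are still free with independent bits that are 1 with probability $b$. We call the resulting rows *plain*.

Each $|A_j|$ is binomial with mean $n_j$. Let $G$ be the event that $n_j/2\le|A_j|\le2n_j$ for all $j$. By Chebyshev's inequality, $\Pr(G)\ge1-4T/M^2\ge1/2$.

Given $G$, choose a uniform $s$-element set $K\subseteq A_T$. To *plant* a row, we set to 1 those of its variables that were free after stage $T$ and lie in a column of $K$.

Given $A_1,\ldots,A_T$ and $K$, the rows are independent and identically distributed. Let $\mathcal P_0$ be the distribution of a plain row and $\mathcal P_+$ that of a planted row. Let $\mathcal P_-$ be the distribution of $n$ independent bits that are 1 with probability $b$. We need three facts.

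(i) *The variation distance between $\mathcal P_0$ and $\mathcal P_-$ is at most $\delta/8$.* With probability at least $1-qT$, the row has $c_i=0$ in every stage. Conditioned on this, its entries are independent bits that are 1 with probability $b$.

(ii) *A point from $\mathcal P_-$ has a 1 in $K$ with probability at most $sb$.* This is the union bound.

(iii) *A point from $\mathcal P_+$ has no 1 in $K$ with probability at most $e^{-\sqrt s}$.* Condition on the row's bits $c_i$ in all stages. Its entries are then independent. If $c_i=1$ for the first time in stage $j$, each entry in $K$ is 1 with probability at least $p^{j-1}/(4t)\ge p^T$. If $c_i$ is never 1, each entry in $K$ stays free, and is planted, with probability $p^T$. The claim follows because $p^T=s^{-1/2}$.

Consider an idealized sample in which the $i$th example, for $1\le i\le m$, is decided by a fair coin. It is either planted row $i$ with label "+" or a fresh point from $\mathcal P_-$ with label "−". Let $\alpha_+$, $\alpha_0$, and $\alpha_-$ be the probabilities that the predictor answers "+" when the test point is drawn from $\mathcal P_+$, $\mathcal P_0$, and $\mathcal P_-$, respectively. These probabilities include the choice of the sets $A_j$, conditioned on $G$, and the choice of $K$. By (i), $|\alpha_0-\alpha_-|\le\delta/8$.

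*Simplifying the machine.* Fix the predictor's random choices, the fair coins, and the negative examples. Regard row 0 as the test point, so that the computation is a function of the matrix. Say that stage $j$ is *successful* if, under the first $j$ restrictions, every processor state and every cell content after step $j$ has a decision tree of depth at most $t$. Stage 0 is successful by Definition 2.2.

Suppose that stage $j-1$ is successful. After the read in step $j$, each processor's state has a tree of depth at most $2t$. We regard the leaves of this tree as a list of terms, whose selector determines the state.

At most $P4^t$ cells can be written in step $j$. For each of them we list the leaves at which processor 1 writes to it, then those at which processor 2 does, and so on, and we end with the leaves of the cell's previous tree. The selector of this list determines the new content of the cell. All other cells keep their trees.

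We apply Lemma 4.1 to these lists, of which there are at most $2P4^t$. The probability that $|A_j|\le N_j$ and that stage $j$ is unsuccessful is at most $2P16^{-t}\le2P^{-3}$. Conditioned on $G$, all stages are therefore successful except with probability $4TP^{-3}\le\delta/8$.

If they are, the output has a decision tree of depth at most $t$ in the variables that are free after stage $T$. Neither this tree nor its path on the plain matrix depends on $K$. The path queries a column of $K$ with probability at most $ts/|A_T|\le2ts/M^2\le\delta/8$. If it does not, then planting any set of rows leaves the output unchanged. In particular, planting rows $1,\ldots,m$ gives the same output as planting rows $0,\ldots,m$.

Averaging over the choices we fixed, we get $|\alpha_+-\alpha_0|\le\delta/4$.

*The error.* Let the test point and its label be generated in the same way as an idealized example. The predictor then errs with probability
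$$\frac{1-\alpha_+}2+\frac{\alpha_-}2\ \ge\ \frac12-\frac{3\delta}{16}.$$
Fix $A_1,\ldots,A_T$ and $K$ for which the error is at least this large. We take the target $\bigvee_{f\in K}x_f$ and the distribution $(\mathcal P_++\mathcal P_-)/2$. By (ii) and (iii), the probability that any of the $m+1$ idealized labels disagrees with the target is at most
$$\frac{m+1}2\left(e^{-\sqrt s}+sb\right)\le Pe^{-\sqrt s}+\frac1M\le\frac\delta4,$$
where we used $P\le2^t$ and $\sqrt s\ge t+8/\delta$. The error on correctly labeled data is thus at least $1/2-\delta$. ∎

It remains to prove the switching lemma. We use the encoding method of Razborov [1995] (see also [Beame 1994]), with two encodings. A long path that meets many columns is unlikely because few columns survive. For a long path that meets few columns, we can afford to name the columns, and we pay for the path by changing its rows. Changing a row may disturb variables that were already fixed, so the second decoder may find the wrong term. We show that any wrong term reveals one of the changed rows.

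*Proof of Lemma 4.1.* The canonical decision tree for the restricted selector repeatedly finds the first term that is not yet falsified and queries all of its unassigned variables. It stops when that term is satisfied or when no term is left.

Suppose that this tree has depth greater than $t$. Choose a path of length greater than $t$ by a rule that depends only on $\rho$. Follow it to the end of the first term that brings the number of queries above $t$. This gives terms $\tau_1,\ldots,\tau_k$ and disjoint nonempty blocks $B_1,\ldots,B_k$ of queried variables. Their union $B$ has size $d$, where $t<d\le3t$.

For $e\in B_j$, let $y(e)$ be the answer on the path, and let $v(e)$ be the value that $\tau_j$ requires. Write $B_{<j}=B_1\cup\cdots\cup B_{j-1}$. The construction has two properties.

(a) Every term before $\tau_j$ is falsified by $\rho$ together with $y$ on $B_{<j}$.

(b) The term $\tau_j$ is satisfied by $\rho$ together with $y$ on $B_{<j}$ and $v$ on $B_j$.

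Fix $d$, and let $\omega$ denote the outcome of all the bits in Definition 4.1. We show that each of the following two cases has probability at most $64^{-d}$.

*Case 1: $B$ meets at least $d/\ell$ columns.* Call $\omega$ *prepared* if $g_e=v(e)$ for all $e\in B$. The bits $g_e$ of free variables have no effect on $\rho$. Hence, given $\rho$, the outcome is prepared with probability at least $b^d$.

Map a prepared outcome $\omega$ to $\omega'$ by setting $a_f=0$ for every column that meets $B$. Then $\Pr(\omega)\le(2\pi)^{d/\ell}\Pr(\omega')$. The restriction $\rho'$ of $\omega'$ extends $\rho$ and equals $v$ on $B$.

As advice we record, for each $e\in B$ in order, its position in its term, the bit $y(e)$, and whether it ends a block. There are at most $(8t)^d$ advice strings.

A decoder that knows $B_{<j}$ overwrites $\rho'$ there with $y$. By (a) and (b), the first satisfied term is then $\tau_j$, and the advice identifies $B_j$. Thus $\omega'$ and the advice determine $B$, and hence $\omega$. The probability of Case 1 is therefore at most
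$$\left(\frac{8t\,(2\pi)^{1/\ell}}b\right)^d\le64^{-d}.$$

*Case 2: $B$ meets fewer than $d/\ell$ columns, and at most $N$ columns survive.* Let $U$ be the set of rows that meet $B$. Each $i\in U$ has $c_i=0$. This time we call $\omega$ *prepared* if

- $g_e=0$ and $r_e=v(e)$ for all $e\in B$, and
- $r_e=0$ for every other variable $e$ of $\tau_1,\ldots,\tau_k$ that lies in a row of $U$.

None of these bits affects $\rho$, and the second condition involves at most $2td$ of them. Given $\rho$ and the surviving columns, the outcome is thus prepared with probability at least
$$\left(\frac12\cdot\frac1{4t}\right)^d\left(1-\frac1{4t}\right)^{2td}\ge(16t)^{-d}.$$
Map a prepared outcome $\omega$ to $\omega'$ by setting $c_i=1$ for $i\in U$ and $z_e=0$ for $e\in B$. Then $\Pr(\omega)\le(2p/q)^d\Pr(\omega')$, and the surviving columns are unchanged.

For a proper subset $W$ of $U$, let $j$ be the least index such that $B_j$ meets a row outside $W$. We define a partial assignment $\rho_W$ as follows. Start with $\omega'$, reset $c_i=0$ for $i\in W$, and form the resulting restriction. Then overwrite each variable $e\in B$ that lies in a row of $W$, using $y(e)$ if $e\in B_{<j}$ and $v(e)$ otherwise.

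We claim that $\rho_W$ satisfies some term, and that the first such term has a variable in a row of $U\setminus W$.

First, $\rho_W$ equals $y$ on $B_{<j}$. It equals $v$ on $B_j$, by overwriting in the rows of $W$ and by preparedness in the other rows. Every variable of $\tau_j$ that $\rho$ fixes keeps its value; in the rows of $U\setminus W$ this is because $r_e=0$. By (b), the term $\tau_j$ is satisfied, and by the choice of $j$ it meets a row of $U\setminus W$.

Second, outside the rows of $U\setminus W$, the assignment $\rho_W$ preserves every value given by $\rho$ or by $y$ on $B_{<j}$. By (a), an earlier term can therefore be satisfied only if it meets one of those rows. This proves the claim.

We now order the rows of $U$ as $u_1,u_2,\ldots$. Given $W=\{u_1,\ldots,u_i\}$, take the first term satisfied by $\rho_W$ and its first variable that lies in a row of $U\setminus W$. Let $u_{i+1}$ be that row. The advice has three parts.

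1. The columns that meet $B$ are given as a list of surviving columns, padded to length $\lfloor d/\ell\rfloor$. There are at most $N^{d/\ell}$ choices.
2. For each $e\in B$ in order, we give the index of its column in this list, the index of its row in $u_1,u_2,\ldots$, the bits $y(e)$ and $v(e)$, and whether it ends a block. There are at most $(8d^2)^d$ choices.
3. For each $u_{i+1}$, we give the position within its term of the variable that defined it, padded to $d$ entries. There are at most $(2t)^d$ choices.

Suppose that the decoder knows $W=\{u_1,\ldots,u_i\}$. From parts 1 and 2 it can name all variables of $B$ in these rows, tell whether $W=U$, and otherwise compute $j$. It can therefore construct $\rho_W$ from $\omega'$, and part 3 gives it $u_{i+1}$. In the end it knows $U$ and $B$, and hence $\omega$. Since $d\le3t$, the probability of Case 2 is at most
$$\left(16t\cdot\frac{2p}q\cdot N^{1/\ell}\cdot8d^2\cdot2t\right)^d\le\left(\frac{4608\,t^4\,p\,N^{1/\ell}}q\right)^d\le64^{-d}.$$

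Summing over both cases and all $d>t$ gives $2\sum_{d>t}64^{-d}\le64^{-t}$. ∎

## 5. The Tradeoff and Its Consequences

In this section we combine the two bounds.

*Proof of Theorem 2.1.* We take $C$ sufficiently large. For the upper bound, apply Theorem 3.1 with $\epsilon=1/20$ and $k=\lceil4\log\Lambda/\log\sigma\rceil$. We have
$$k\le\log\Lambda\le\min\{\sqrt\sigma,\log\log n\}\qquad\text{and}\qquad R\le2\Lambda^{1/k}\le2\sigma^{1/4}.$$
Also $Z=800s\le s^2$ and $\log n\le s$. The sample size is thus at most $s^{4kR+7}$, and $4kR+7\le8\sigma^{3/4}+7\le\sigma$. Since $s^\sigma\le n$, the algorithm uses at most $n^3$ processors. A disjunction can be evaluated in constant time, so we get a predictor with time $O(k)$ and error at most $1/20+1/5<1/3$.

For the lower bound, suppose that $T+1\le\log\Lambda/(2\log\sigma)$. Then $33T\le33\sqrt\sigma\le\sigma$, and so
$$(33T\sigma)^{T+1}\le\sigma^{2(T+1)}\le\Lambda .$$
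Take $P=\lceil n^\beta\rceil$ and $\delta=1/8$. Since $T\le\log\log n$, we have $(2^{22}Tt^4/\delta)^{4T}=2^{O((\log\log n)^2)}\le s$. By Theorem 4.1, time $T$ forces error at least $3/8$. Error $1/3$ therefore requires $T>\log\Lambda/(2\log\sigma)-1$. As $T\ge1$, this gives $T>\log\Lambda/(4\log\sigma)$. ∎

The next theorem gives the consequences for small samples. Recall that $\mathrm{poly}(s,\log n)$ examples suffice in polylog time, by Occam's razor [Blumer, Ehrenfeucht, Haussler, and Warmuth 1987] and the algorithm of [Berger, Rompel, and Shor 1989].

**Theorem 5.1.** *The following statements hold on a randomized ideal PRAM.*

1. *Fix $T\ge1$ and $0<\delta<1/2$, and let $s=\lceil(\log n)^{17T}\rceil$. For large $n$, a predictor for $D_{n,s}$ with time $T$, polynomially many processors, and error below $1/2-\delta$ needs more than $2^{(\log n)^{1/(T+1)}}$ examples.*
2. *Let $s=\lceil2^{\sqrt{\log n}}\rceil$. A predictor for $D_{n,s}$ with error at most $1/3$, sample size $\mathrm{poly}(s,\log n)$, and $2^{\mathrm{polylog}\,n}$ processors needs $\Omega(\log\log n/\log\log\log n)$ time.*
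3. *Fix $j\ge0$ and $0\le\alpha<1$. Consider an algorithm with polynomially many processors that receives the incidence matrix of $n$ sets on $m\le n$ points and an upper bound $s$ on the size of a minimum cover. If with probability $3/4$ it marks a cover of at most $(s\log n)^jm^\alpha$ sets, then its worst-case time is $\Omega(\log\log n/\log\log\log n)$.*

*Proof.* 1. Take $\sigma=(\log n/\log s)^{1/(T+1)}/(33T)$. For large $n$ we have $\sigma\ge1$, both conditions of Theorem 4.1 hold, and $\sigma\log s\ge(\log n)^{1/(T+1)}$.

2. The sample size is at most $s^\sigma$ for a constant $\sigma\ge1$, and $\log n/\log s\ge\frac12\sqrt{\log n}$. Let $T$ be at most a sufficiently small constant times $\log\log n/\log\log\log n$. Then $(33T\sigma)^{T+1}\le\frac12\sqrt{\log n}$. With $\delta=1/8$, the lower bound required of $s$ is only $2^{O((\log\log n)^2)}$. Theorem 4.1 now gives error at least $3/8$.

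3. Let $s$ be as in part 2. From a sample we form in constant time one set for each variable. It consists of the points that the variable covers, and it is empty if the variable is not admissible. We add one more set, which contains the negative points. The minimum cover has size at most $s+1$.

With probability $3/4$, the marked admissible variables form a consistent disjunction of size at most $u=((s+1)\log(n+1))^jm^\alpha$. Since $\alpha<1$, there is an $m=\mathrm{poly}(s,\log n)$ with $(n+1)^ue^{-m/24}\le1/24$, and $m\le n$ for large $n$. Except with probability $1/24$, every consistent disjunction of size at most $u$ then has error at most $1/24$. We obtain a predictor with error at most $1/4+1/24+1/24=1/3$, and part 2 applies. ∎

The lower bounds for prediction extend to every class that contains $D_{n,s}$. Examples are $s$-term DNF formulas, decision lists of length $s$, halfspaces with $s$ nonzero weights, and $s$-fold unions of isothetic boxes in $\Re^n$, with examples drawn from $\{0,1\}^n$. By complementation they also hold for monomials of $s$ literals.

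## 6. Conclusions

Disjunctions are among the simplest concepts that can be learned in constant parallel time. We have shown that this speed depends on an oversized sample. Within the range of Theorem 2.1, the number of sequential steps forced by a smaller sample is determined up to a constant factor, and no choice of hypothesis avoids them.

Several questions remain. Our bounds need not meet when $\sigma<\log^2\Lambda$. For constant error, $O(\log\log n)$ time suffices with $(2s)^{O(\log\log n)}\log n$ examples, by Theorem 3.1. We do not know whether a sample polynomial in $s$ and $\log n$ can be handled in $(\log\log n)^{O(1)}$ time. Theorem 4.1 also needs $s$ to be at least $(\log P)^{\Omega(T)}$, and the tradeoff for sparser targets is open.

The lower bound uses many more variables than examples. It says nothing about unions of geometrical objects in a fixed dimension, where the number of distinct objects on a sample is a fixed polynomial in the sample size. Finally, it would be interesting to know what happens on machines that can count in one step, such as the threshold circuits used to model neural networks.

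## References

E. Balkanski and Y. Singer [2018]. "The Adaptive Complexity of Maximizing a Submodular Function," *Proceedings of the 50th Annual ACM Symposium on Theory of Computing*.

P. Beame [1994]. "A Switching Lemma Primer," Technical Report, University of Washington.

P. Beame and J. Håstad [1989]. "Optimal Bounds for Decision Problems on the CRCW PRAM," *Journal of the ACM*, **36** (3), 643–670.

B. Berger, J. Rompel, and P. Shor [1989]. "Efficient NC Algorithms for Set Cover with Applications to Learning and Geometry," *Proceedings of the 30th Annual Symposium on Foundations of Computer Science*, 54–59.

G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan [2025]. "Computational-Statistical Tradeoffs from NP-hardness," arXiv:2507.13222.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth [1987]. "Occam's Razor," *Information Processing Letters*, **24**, 377–380.

Y. Chen and J. Flum [2016]. "Some Lower Bounds in Parameterized AC⁰," arXiv:1606.08014.

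A. Daniely, N. Linial, and S. Shalev-Shwartz [2013]. "More Data Speeds Up Training Time in Learning Halfspaces over Sparse Vectors," arXiv:1311.2271.

S. Decatur, O. Goldreich, and D. Ron [1999]. "Computational Sample Complexity," *SIAM Journal on Computing*, **29** (3), 854–879.

J. Fox and B. Sudakov [2011]. "Dependent Random Choice," *Random Structures and Algorithms*, **38**, 68–99.

J. Håstad [1986]. "Almost Optimal Lower Bounds for Small Depth Circuits," *Proceedings of the 18th Annual ACM Symposium on Theory of Computing*, 6–20.

D. Haussler [1988]. "Quantifying Inductive Bias: AI Learning Algorithms and Valiant's Learning Framework," *Artificial Intelligence*, **36**, 177–221.

D. Haussler, M. Kearns, and R. E. Schapire [1994]. "Bounds on the Sample Complexity of Bayesian Learning Using Information Theory and the VC Dimension," *Machine Learning*, **14**, 83–113.

A. Karbasi and K. G. Larsen [2023]. "The Impossibility of Parallelizing Boosting," arXiv:2301.09627.

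F. Kuhn, T. Moscibroda, and R. Wattenhofer [2016]. "Local Computation: Lower and Upper Bounds," *Journal of the ACM*, **63** (2).

N. Littlestone [1988]. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, **2**, 285–318.

X. Lyu, H. Wu, and J. Yang [2024]. "The Cost of Parallelizing Boosting," arXiv:2402.15145.

A. A. Razborov [1995]. "Bounded Arithmetic and Lower Bounds in Boolean Complexity," *Feasible Mathematics II*, Birkhäuser, 344–386.

R. A. Servedio [2000]. "Computational Sample Complexity and Attribute-Efficient Learning," *Journal of Computer and System Sciences*, **60** (1), 161–178.

L. G. Valiant [1984]. "A Theory of the Learnable," *Communications of the ACM*, **27** (11), 1134–1142.

J. S. Vitter and J.-H. Lin [1992]. "Learning in Parallel," *Information and Computation*, **96** (2), 179–202. A conference version appeared in 1988.
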